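\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\simplex}{\mathcal S_m}
\newcommand{\eps}{\varepsilon}
\newenvironment{procedure}[1]{\par\medskip\noindent\begin{minipage}{\linewidth}\textbf{#1}\par\smallskip}{\end{minipage}\par\medskip}
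\allowdisplaybreaks[1]

\title{Monotone Nash Descent at the Optimal Rate\\ with Bounded Work per Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash gradient aggregation gives each of $m$ tasks a prescribed share of a common descent direction. Zhao recently proved that an inexact version decreases every task and reaches Pareto stationarity $\eps$ in $O(m^2L\Delta/\eps^2)$ updates. Here $L$ is the smoothness constant and $\Delta$ is the smallest initial optimality gap. The cost of computing the weights over a run was bounded only under additional assumptions.

Must many tasks make this method slow? Under the same smoothness and boundedness assumption, we obtain $O(L\Delta/\eps^2)$ updates for every fixed tolerance $\delta$. Each update decreases every task and gives it at least the fraction $1-\delta$ of its share. After a logarithmic start-up phase, the weights cost $O(m^3)$ operations per update, whatever the conditioning of the gradients. For equal shares the full bound is $16L\Delta/((\delta+1/m)^2\eps^2)$. An example in three dimensions shows that no choice of such directions and monotone step sizes improves it by more than a constant factor. If Zhao's two-sided residual test is retained, the factor $m^2$ is unavoidable, but one Newton step per update suffices to pass the test. The original coordinate solver can need $\Omega(\eps^{-4})$ sweeps.
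\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

What does it cost to treat every task fairly at every training step? Gradient descent on one smooth objective needs $O(L\Delta/\eps^2)$ updates. With many objectives, we may also insist that none of them ever increases and that each receives its agreed share of the progress. These requirements can shorten the steps. They also add a weight problem at each iterate, and that problem can become ill conditioned as training approaches a stationary point.

Let $g_1,\ldots,g_m$ be the task gradients and let $d=\sum_iw_ig_i\ne0$ be a convex combination of them. The numbers
\begin{equation}\label{eq:shares}
 \pi_i=\frac{w_i\,g_i^\top d}{\norm d^2}
\end{equation}
sum to one. We call them the \emph{shares} of the tasks. The Nash bargaining direction with weights $\beta$ is characterized by $\pi=\beta$ \citep{navon2022,zhao2026}. \citet[Theorem 5.3]{zhao2026} computes weights whose shares are within a constant factor of $\beta$ from above and from below. For $\beta_i=1/m$ and residual tolerance $\delta$, the resulting method decreases every task and satisfies
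\begin{equation}\label{eq:zhao}
 \min_{t<T}\chi(x_t)^2\le\frac{2(1+\delta)^2}{(1-\delta)^2}\cdot\frac{m^2L\Delta}{T},
\end{equation}
where $\chi$ is the distance from zero to the convex hull of the gradients. That paper leaves open how much work the inner solver needs over a whole run.

\paragraph{A faster training step.}
The lower bound on a share is what protects a task. We show that the upper bound is responsible for the factor $m^2$. We therefore keep the requirement $\pi_i\ge(1-\delta)\beta_i$ and assign part of the remaining mass in proportion to $w$. For the Gram matrix $Q$ of the gradients, this amounts to one more logarithm in the risk-budgeting objective,
\begin{equation}\label{eq:potential}
 \Psi_Q(a)=\frac12a^\top Qa-\sum_{i=1}^mb_i\log a_i-\kappa\log\sum_{i=1}^ma_i .
\end{equation}
Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:zhao} by
\begin{equation}\label{eq:ours}
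 \min_{t<T}\chi(x_t)^2\le\frac{16}{(\delta+1/m)^2}\cdot\frac{L\Delta}{T}.
\end{equation}
Every task still decreases at every update, and the direction attains at least the fraction $1-\delta$ of the optimal Nash product.

The same theorem bounds the inner work. Near stationarity the minimizer of \eqref{eq:potential} is large and sensitive to the gradients. However, the training step shrinks in inverse proportion to the total weight. The two effects cancel in the local norm of Newton's method. Consequently the previous weights can be repaired in a number of operations that depends only on $m$ and $\delta$. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Guarantees for equal target shares and a fixed tolerance, up to constants. The minimum, harmonic mean and arithmetic mean of the initial gaps are $\Delta\le\Delta_H\le\bar\Delta$, and $\Delta_H\le m\Delta$.}\label{tab:compare}
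\smallskip
\begin{tabular}{@{}lllll@{}}
\toprule
Method & All tasks decrease & Shares & Updates & Weights per update\\
\midrule
MGDA \citep{fliege2019} & yes & may vanish & $L\Delta/\eps^2$ & exact solve\\
\citet{hu2026} & not guaranteed & exact & $L\bar\Delta/\eps^2$ & exact solve\\
\citet{zhao2026} & yes & two-sided & $m^2L\Delta/\eps^2$ & no uniform bound\\
Theorem~\ref{thm:one} & yes & two-sided & $mL\Delta_H/\eps^2$ & one linear system\\
Theorem~\ref{thm:main} & yes & $\ge(1-\delta)/m$ & $L\Delta/\eps^2$ & $O(m^3)$ operations\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Relation to existing work.}
\citet{navon2022} introduced Nash-MTL. \citet{zhao2026} relates its weights to the risk-budgeting objective of \citet{spinu2013}, which is \eqref{eq:potential} with $\kappa=0$. We take from \citet{zhao2026} the setting and the passage from a budget residual to an alignment inequality. \citet{hu2026} obtain a rate for normalized Nash directions by following a single aggregate of the losses. With the average loss their bound has no explicit factor $m$, but it does not ensure that each task decreases or count the cost of the weights. Multiobjective steepest descent (MGDA) \citep{fliege2000,desideri2012,fliege2019} is monotone at the optimal rate. It solves a quadratic program at each iterate and can give a task the share zero. Tilting a preferred direction toward the worst-served task is the idea of CAGrad \citep{liu2021}, where the preferred direction is the average gradient. The single-loop methods of \citet{zhang2025} and \citet{chayti2026} have cheap weight updates and $\eps^{-2}$ rates. Their guarantees on the weights at every iterate concern the MGDA subproblem and need on the order of $\eps^{-11}$ and $\eps^{-13}$ iterations, respectively.

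Our solver uses classical interior-point tools. \citet{khachiyan1992} solve the equal-budget equation by path following, with a logarithmic dependence on conditioning. The squaring of the error in a full barrier Newton step is standard \citep{roos1992}, and lazy updates of the Hessian are due to \citet{karmarkar1984}. \citet{dvurechensky2024} follow a path obtained by removing a linear term, as we do, and bound the number of steps by the square root of the initial gap times a logarithmic factor. \citet{yildirim2002} analyze warm starts in terms of condition measures of the data. The estimate added here is that, for the perturbation produced by a training step, the length of the path has a bound free of the data.

\paragraph{Roadmap.}
Section~\ref{sec:setting} fixes the assumptions and relates lower bounds on shares to the Nash product. Section~\ref{sec:weights} shows what the additional logarithm gives each task. Section~\ref{sec:solver} moves the weights from one Gram matrix to the next and counts the work. Section~\ref{sec:outer} proves the convergence theorems. Section~\ref{sec:lower} proves the matching lower bound and a lower bound for coordinate sweeps. Section~\ref{sec:conclusion} states what remains open.

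\section{Stationarity and approximate bargaining}\label{sec:setting}

We need one measure of progress and one measure of agreement with the bargain. The first is the usual distance to Pareto stationarity. The second is expressed through the shares \eqref{eq:shares}.

\subsection{Notation and the standing assumption}
Let $m\ge2$ and $f_1,\ldots,f_m:\R^p\to\R$. Write $G(x)=[\nabla f_1(x),\ldots,\nabla f_m(x)]$, $Q=G^\top G$, and
\[
 \simplex=\{w\in\R^m:w\ge0,\ \one^\top w=1\},\qquad
 \chi(x)=\min_{w\in\simplex}\norm{G(x)w}.
\]
Unmarked norms are Euclidean. Products and quotients of vectors are taken by coordinates. Operation counts refer to exact real arithmetic with square roots.

\begin{assumption}\label{ass:smooth}
Every $f_i$ is bounded below and has an $L$-Lipschitz gradient, where $L>0$.
\end{assumption}

This is the assumption of \citet{zhao2026}. It gives the usual inequality
\begin{equation}\label{eq:smooth}
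 f_i(x)-f_i(x-\eta d)\ge\eta\,\nabla f_i(x)^\top d-\tfrac12L\eta^2\norm d^2 .
\end{equation}
It also makes $\chi$ continuous, as a minimum of $L$-Lipschitz functions.

Fix positive target shares $\beta\in\simplex$ with smallest entry $\beta_{\min}$. For a starting point $x_0$, put $\Delta_i=f_i(x_0)-\inf f_i$. We suppose that all $\Delta_i>0$, since otherwise $\chi(x_0)=0$. Define
\begin{equation}\label{eq:gaps}
 \Delta=\min_i\Delta_i,\qquad
 \Delta_H=\Bigl(\sum_i\frac{\beta_i}{\Delta_i}\Bigr)^{-1}
 \le\min\Bigl\{\frac{\Delta}{\beta_{\min}},\ \sum_i\beta_i\Delta_i\Bigr\}.
\end{equation}

\subsection{Two-sided residuals and lower bounds on shares}
For budgets $b_i$ proportional to $\beta_i$, the test of \citet{zhao2026} accepts $a>0$ when
\begin{equation}\label{eq:test}
 \max_i\,\lvert a_i(Qa)_i/b_i-1\rvert\le\delta .
\end{equation}
The shares of $w=a/\one^\top a$ are $\pi_i=a_i(Qa)_i/a^\top Qa$. Hence \eqref{eq:test} implies
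\begin{equation}\label{eq:two-sided}
 \frac{1-\delta}{1+\delta}\,\beta_i\le\pi_i\le\frac{1+\delta}{1-\delta}\,\beta_i .
\end{equation}

\begin{definition}[Fair weights]\label{def:fair}
Let $0<\delta<1$. A vector $w\in\simplex$ is \emph{$\delta$-fair} for $G$ if $Gw\ne0$ and $\pi_i\ge(1-\delta)\beta_i$ for every $i$.
\end{definition}

Since both $\pi$ and $\beta$ sum to one, $\delta$-fair weights satisfy $\pi_i\le\beta_i+\delta$ and $\norm{\pi-\beta}_1\le2\delta$. They also solve the bargaining problem approximately, with an error independent of $m$.

\begin{lemma}[Fair weights approximate the Nash direction]\label{lem:nash}
Let $w$ be $\delta$-fair, $d=Gw$, and $u=d/\norm d$. Let $u_\star$ maximize the Nash product $\prod_i(g_i^\top y)^{\beta_i}$ subject to $\norm y\le1$ and $G^\top y\ge0$. Then
\[
 \prod_i(g_i^\top u)^{\beta_i}\ge(1-\delta)\prod_i(g_i^\top u_\star)^{\beta_i},
 \qquad u^\top u_\star\ge\sqrt{1-\delta}.
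\]
\end{lemma}
\begin{proof}
Fairness gives $G^\top u>0$, so $G^\top u_\star>0$ and $\norm{u_\star}=1$. By the first-order condition, $\sum_i\beta_ig_i/(g_i^\top u_\star)$ is a multiple of $u_\star$. Its inner product with $u_\star$ is one, so it equals $u_\star$. Fairness also reads $\beta_i/(g_i^\top u)\le w_i/((1-\delta)\norm d)$. For the ratios $z_i=g_i^\top u_\star/g_i^\top u$, these two facts give
\[
 \sum_i\frac{\beta_i}{z_i}=u^\top u_\star,\qquad
 \sum_i\beta_iz_i\le\frac{u^\top u_\star}{1-\delta}.
\]
The arithmetic--geometric mean inequality yields $\prod_iz_i^{\beta_i}\le1/(1-\delta)$. By Cauchy--Schwarz the product of the two sums is at least one, which yields the second claim.
\end{proof}

\section{A budget for the total weight}\label{sec:weights}

Why should another logarithm permit a longer step? At the exact Nash weights, $g_i^\top d=(\beta_i/w_i)\norm d^2$. A task with $w_i$ near one therefore gains only about $\beta_i\norm d^2$, and its curvature limits the step. The last term of \eqref{eq:potential} adds the same amount to the gain of every task.

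Fix budgets $b_1,\ldots,b_m\ge1$ and $b_0=\kappa\ge0$, and write $b=(b_0,\ldots,b_m)$. The index $i$ runs from $1$ to $m$, and $j$ runs from $0$ to $m$. Put
\begin{equation}\label{eq:constants}
 B=\sum_ib_i,\qquad \nu=B+\kappa,\qquad K=1+\kappa,\qquad c=K/\nu<1 .
\end{equation}
Let $A$ be the $(m+1)\times m$ matrix with $(Aa)_0=\one^\top a$ and $(Aa)_i=a_i$. The first-order condition for \eqref{eq:potential} is $Qa=A^\top(b/Aa)$. We measure an approximate solution by the change in the budgets that would make it exact.

\begin{definition}[Defect]\label{def:defect}
For $e\in\R^{m+1}$, let $\norm e_b=\max\{\norm e_\infty,(\sum_jb_je_j^2)^{1/2}\}$. A vector $a>0$ has \emph{defect at most $\omega$} for $Q$ if
\begin{equation}\label{eq:defect}
 Qa=A^\top\frac{b(1-e)}{Aa}\qquad\text{for some $e$ with }\norm e_b\le\omega .
\end{equation}
\end{definition}

When $\kappa=0$, equation~\eqref{eq:defect} says $a_i(Qa)_i=b_i(1-e_i)$. It then implies the test \eqref{eq:test} with tolerance $\omega$.

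\begin{lemma}[Length and alignment]\label{lem:align}
Suppose $a$ has defect at most $\omega\le1/16$ for $Q=G^\top G$. Put $s=\one^\top a$, $w=a/s$, and $d=Gw$. Then $0<\norm{Ga}^2\le(1+\omega)\nu$ and
\begin{equation}\label{eq:align}
 g_i^\top d\ge\frac{1-\omega}{1+\omega}\,\phi_i\norm d^2,
 \qquad\text{where }\ \phi_i=\frac{b_i/w_i+\kappa}{\nu}\ge c .
\end{equation}
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:defect} by $a^\top$ gives $\norm{Ga}^2=\sum_jb_j(1-e_j)$, which proves the first claim. Row $i$ of \eqref{eq:defect} gives
\[
 g_i^\top d=\frac{(Qa)_i}{s}
 =\frac{b_i(1-e_i)/w_i+\kappa(1-e_0)}{s^2}
 \ge\frac{(1-\omega)\nu\phi_i}{s^2}.
\]
Now use $\norm d^2\le(1+\omega)\nu/s^2$. Finally, $\phi_i\ge c$ because $b_i/w_i\ge1$.
\end{proof}

\section{Carrying the weights to the next iterate}\label{sec:solver}

Suppose the weights are accurate for $Q$ and a training step changes the matrix to $Q'$. How much work restores their accuracy? The old weights remain accurate for $\Psi_{Q'}$ after we subtract a suitable linear term. We remove that term gradually, with one Newton step for each reduction.

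\subsection{One step along the path}
For a positive definite matrix $H$, write $\norm y_H^2=y^\top Hy$ and $\norm y_*^2=y^\top H^{-1}y$. The vector $\bar a$ below records the weights last used in the diagonal of the Hessian. Its only purpose is to save arithmetic.

\begin{procedure}{Algorithm 1. Moving the weights from $Q$ to $Q'$}
\begin{enumerate}[leftmargin=*]
\item Supply $Q,Q'\succeq0$, a vector $a$ with defect at most $1/16$ for $Q$, and a target $0<\omega\le1/16$. Set $h=(Q'-Q)a$, $\tau=1$, and $\bar a=a$.
\item If $\tau=0$, set $\bar a\leftarrow a$. Otherwise refresh $\bar a_i\leftarrow a_i$ for those $i$ with $|a_i^2/\bar a_i^2-1|>1/16$. Put $\rho_0=1$, $\rho_i=a_i^2/\bar a_i^2$, and
\[
 H=Q'+A^\top\diag\bigl(b\rho/(Aa)^2\bigr)A\succ0 .
\]
\item Put $\alpha=\min\{\tau,2/(15\norm h_*)\}$, with $\alpha=\tau$ if $h=0$. Set $\tau\leftarrow\tau-\alpha$ and solve
\[
 Hq=A^\top(b/Aa)-Q'a+\tau h .
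\]
\item Compute $r=Aq/Aa$ and $e=(\rho-1)r+\rho r^2$. Set $a\leftarrow a+q$. If $\tau=0$ and $\norm e_b\le\omega$, return $a$. Otherwise go to Step 2.
\end{enumerate}
\end{procedure}

\begin{lemma}[The path invariant]\label{lem:invariant}
At the start of Algorithm 1, with $e$ supplied by Definition~\ref{def:defect}, and after each of its steps,
\begin{equation}\label{eq:invariant}
 a>0,\qquad Q'a-\tau h=A^\top\frac{b(1-e)}{Aa},\qquad \norm e_b\le\frac1{16}.
\end{equation}
A step that ends with $\tau>0$ satisfies $h^\top q\le-2/(225\alpha)$. A step that begins with $\tau=0$ replaces $\norm e_b$ by at most its square.
\end{lemma}
\begin{proof}
Initially $Q'a-h=Qa$, so \eqref{eq:invariant} holds. Assume it holds before a step, and mark the new values with a plus sign.

\emph{Bound the Newton direction.}
By \eqref{eq:invariant}, $Hq=\xi-\alpha h$ with $\xi=A^\top(be/Aa)$. For every $y$,
\[
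 \xi^\top y=\sum_jb_je_j\frac{(Ay)_j}{(Aa)_j}
 \le\Bigl(\sum_j\frac{b_je_j^2}{\rho_j}\Bigr)^{1/2}\norm y_H .
\]
Since $\rho_j\ge15/16$, we get $\norm\xi_*\le1/15$. Thus $\lambda:=\norm q_H\le1/15+2/15=1/5$.

\emph{Keep the weights positive.}
We have $\sum_jb_j\rho_jr_j^2\le\lambda^2$. As $b_i\ge1$, this gives $\rho_ir_i^2\le\lambda^2$ for each $i$. The coordinate $r_0=\sum_ia_ir_i/\one^\top a$ is an average of the others. Using $15/16\le\rho_i\le16/15$ and $\rho_0=1$, we obtain
\begin{equation}\label{eq:r}
 \max\{\norm r_b,\norm{\rho r}_\infty\}\le\sqrt{16/15}\,\lambda\le0.21 .
\end{equation}
Hence $Aa^+=(1+r)Aa>0$.

\emph{Read off the new error.}
The equation for $q$ can be rearranged as
\[
 Q'a^+-\tau^+h=A^\top\frac{b(1-\rho r)}{Aa}
 =A^\top\frac{b(1-\rho r)(1+r)}{Aa^+}
 =A^\top\frac{b(1-e^+)}{Aa^+}.
\]
Since $e^+=r(\rho-1+\rho r)$, inequality~\eqref{eq:r} gives $\norm{e^+}_b\le0.21\,(1/16+0.21)<1/16$.

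\emph{Treat the two kinds of step.}
If $\tau^+>0$, then $\alpha\norm h_*=2/15$, and
\[
 h^\top q=h^\top H^{-1}\xi-\alpha\norm h_*^2
 \le-\frac{\norm h_*}{15}=-\frac{2}{225\alpha}.
\]
If $\tau=0$, then $\alpha=0$ and all $\rho_j=1$. The preceding estimates become $\norm r_b\le\lambda\le\norm e_b$ and $\norm{e^+}_b=\norm{r^2}_b\le\norm e_b^2$.
\end{proof}

\subsection{How many steps the path requires}
Lemma~\ref{lem:invariant} shows that a small reduction of $\tau$ forces a large decrease of $h^\top a$. We now bound the total decrease by a multiple of $K$.

\begin{theorem}[Work independent of conditioning]\label{thm:track}
Let $G,G'$ have the same size, with Gram matrices $Q,Q'$. Suppose $a^\circ$ has defect at most $1/16$ for $Q$, and put $d=Ga^\circ/\one^\top a^\circ$. Assume
\begin{equation}\label{eq:perturb}
 \max_i\norm{g_i'-g_i}\le\theta c\norm d,\qquad 0<\theta\le\tfrac12 .
\end{equation}
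Let $\ell_\omega=\lceil\log_2\log_{16}(1/\omega)\rceil$ and start Algorithm 1 at $a^\circ$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item It returns a vector with defect at most $\omega$ for $Q'$ within $24\sqrt K+1+\ell_\omega$ steps.
\item It can be implemented with $O(m^{5/2}\sqrt K+(1+\ell_\omega)m^3)$ operations.
\item If $\kappa=0$, $\theta\le1/12$, and $\omega=1/16$, it returns after one ordinary Newton step for $\Psi_{Q'}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Cancel the size of the weights.}
Put $E=G'-G$, $v=Ga^\circ$, and $s=\one^\top a^\circ$. Then $h=G'^\top Ea^\circ+E^\top v$. Since $\norm d=\norm v/s$, assumption~\eqref{eq:perturb} gives $\norm{Ey}\le\theta c\norm v\,\norm y_1/s$ for every $y$. In particular $\norm{Ea^\circ}\le\theta c\norm v$. Therefore
\begin{align}
 h^\top y&\le\theta c\bigl(\norm v\,\norm{G'y}+\norm v^2\norm y_1/s\bigr)\nonumber\\
 &\le\tfrac{17}{16}\,\theta\bigl(\sqrt K\,\norm{G'y}+K\norm y_1/s\bigr).\label{eq:h}
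\end{align}
The second line uses $\norm v^2\le17\nu/16$ from Lemma~\ref{lem:align}, together with $c=K/\nu$ and $K\le\nu$.

\emph{Many steps force a large displacement.}
Suppose $\tau>0$ after $n\ge1$ steps, with reductions $\alpha_1,\ldots,\alpha_n$. Let $a,e$ be the current values and $e^\circ$ the initial error. Since $\sum_k\alpha_k\le1$, Lemma~\ref{lem:invariant} and Cauchy--Schwarz give
\begin{equation}\label{eq:W-lower}
 W:=h^\top(a^\circ-a)\ge\frac2{225}\sum_{k=1}^n\frac1{\alpha_k}\ge\frac{2n^2}{225}.
\end{equation}

\emph{Bound the growth of the total weight.}
Write $X=\norm{G'(a^\circ-a)}$ and $z=Aa/Aa^\circ$. Subtract the current equation \eqref{eq:invariant} from the initial one and multiply by $(a^\circ-a)^\top$. The result is
\begin{align*}
 (1-\tau)W
 &=X^2+\sum_jb_j\Bigl[(1-e_j^\circ)z_j+\frac{1-e_j}{z_j}-(1-e_j^\circ)-(1-e_j)\Bigr]\\
 &=X^2+\sum_jb_jP_j-\sum_jb_j\Bigl(\sqrt{1-e_j^\circ}-\sqrt{1-e_j}\Bigr)^2,
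\end{align*}
where
\[
 P_j=\Bigl(\sqrt{(1-e_j^\circ)z_j}-\sqrt{(1-e_j)/z_j}\Bigr)^2
 \ge\max\bigl\{0,\tfrac{15}{16}z_j-\tfrac{17}8\bigr\}.
\]
The subtracted sum is at most $\sum_jb_j(e_j-e_j^\circ)^2\le1/64$. The ratio $z_0=\sum_ia_i^\circ z_i/s$ is an average, so some $i$ has $z_i\ge z_0$. Keeping this index and the index $0$ gives $\sum_jb_jP_j\ge K(\frac{15}{16}z_0-\frac{17}8)$. As $W>0$ and $K\ge1$, we conclude that
\begin{equation}\label{eq:z}
 X^2+Kz_0\le\tfrac{16}{15}\bigl(W+\tfrac{17}8K+\tfrac1{64}\bigr)\le\tfrac{16}{15}W+\tfrac52K .
\end{equation}

\emph{Close the estimate.}
Apply \eqref{eq:h} with $y=a^\circ-a$, for which $\norm y_1/s\le1+z_0$. This gives
\begin{align*}
 W&\le\tfrac{17}{32}\bigl(\sqrt KX+K+Kz_0\bigr)\\
 &\le\tfrac{17}{32}\bigl(X^2+Kz_0+\tfrac54K\bigr) &&(\sqrt KX\le X^2+K/4)\\
 &\le\tfrac{17}{30}W+\tfrac{17}8K &&\text{by \eqref{eq:z}}.
\end{align*}
Thus $W\le5K$, and \eqref{eq:W-lower} gives $n\le24\sqrt K$. So $\tau$ reaches zero within $24\sqrt K+1$ steps. After $k$ further steps, Lemma~\ref{lem:invariant} gives $\norm e_b\le16^{-2^k}$. At $\tau=0$ the invariant is the defect equation for $Q'$. This proves (a).

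\emph{Count the arithmetic.}
The matrix in Step 2 is
\[
 H=Q'+\diag(b_i/\bar a_i^2)+\kappa\,\one\one^\top/(\one^\top a)^2 .
\]
Invert it once in $O(m^3)$ operations. While $\tau>0$, each step changes the last term and the refreshed diagonal entries. Each such change has rank one and preserves positive definiteness, so the Sherman--Morrison formula updates $H^{-1}$ in $O(m^2)$ operations. The rest of a step costs $O(m^2)$.

A refresh of coordinate $i$ requires $\log a_i$ to have moved by more than $\frac12\log\frac{17}{16}>\frac1{40}$ since $\bar a_i$ was last set. By \eqref{eq:r}, the total movement in one step is
\[
 \sum_i|\log(1+r_i)|\le2\sum_i|r_i|\le\sqrt m/2 .
\]
Hence $n$ steps cause at most $20n\sqrt m$ refreshes. Each of the last $\ell_\omega$ steps costs $O(m^3)$. This proves (b).

\emph{The case of a single step.}
Let $\kappa=0$, so $K=1$. In the first step all $\rho_j=1$ and $H=\nabla^2\Psi_{Q'}(a^\circ)$. For every $y$,
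\[
 \norm y_1/s\le\max_i|y_i|/a_i^\circ\le\Bigl(\sum_ib_i(y_i/a_i^\circ)^2\Bigr)^{1/2}.
\]
Thus \eqref{eq:h} gives $\norm h_*\le\frac{17}{16}\sqrt2\,\theta<\frac2{15}$ when $\theta\le1/12$. The first step has $\alpha=1$, and its error meets the target by \eqref{eq:invariant}. This proves (c).
\end{proof}

\subsection{Finding the first weights}
At $x_0$ there are no previous weights. We append a common coordinate $\mu$ to all gradients, which gives the Gram matrix $Q_\mu=Q+\mu^2\one\one^\top$, and then reduce $\mu$ to zero. Write $M=\max_i\norm{\nabla f_i(x_0)}$ and $G=G(x_0)$.

\begin{procedure}{Algorithm 2. Start-up with parameters $\theta,\omega$ and stationarity target $\eps\ge0$}
\begin{enumerate}[leftmargin=*]
\item If $M\le\eps$, report $\chi(x_0)\le\eps$ and stop. Otherwise put $\mu=M/(\theta c)$ and $a_i=\sqrt\nu\,b_i/(B\mu)$. Use Algorithm 1 to move $a$ from $\mu^2\one\one^\top$ to $Q_\mu$.
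\item If $\mu=0$, return $a$. Put $w=a/\one^\top a$. If $\norm{Gw}\le\eps$, report $\chi(x_0)\le\eps$ and stop.
\item Put $\mu'=\max\{0,\mu-\theta c(\norm{Gw}^2+\mu^2)^{1/2}\}$. Use Algorithm 1 to move $a$ from $Q_\mu$ to $Q_{\mu'}$. Set $\mu\leftarrow\mu'$ and go to Step 2.
\end{enumerate}
\end{procedure}

\begin{proposition}[Start-up cost]\label{prop:start}
Let $0<\theta\le1/2$, $M>\eps$, and $\eps_0=\max\{\eps,\chi(x_0)\}>0$. Algorithm 2 makes at most $3+(\theta c)^{-1}\log(M/(\theta^2c^2\eps_0))$ calls to Algorithm 1. Every call satisfies the hypotheses of Theorem~\ref{thm:track}.
\end{proposition}
\begin{proof}
The initial vector has $\one^\top a=\sqrt\nu/\mu$. Each coordinate of $\mu^2\one\one^\top a$ and of $A^\top(b/Aa)$ equals $\sqrt\nu\,\mu$, so its defect is zero. The first call changes the columns from $(0,\mu)$ to $(g_i,\mu)$. The old mixture has length $\mu$, and each column moves by at most $M=\theta c\mu$. In a later call the old mixture has length $(\norm{Gw}^2+\mu^2)^{1/2}$, so \eqref{eq:perturb} holds by the choice of $\mu'$.

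That length is at least $\max\{\mu,\eps_0\}$. Hence $\mu'\le(1-\theta c)\mu$, and $\mu'=0$ as soon as $\mu\le\theta c\eps_0$. The count follows.
\end{proof}

\section{From tracked weights to Pareto stationarity}\label{sec:outer}

A step of size $\theta c/L$ serves two purposes. By Lemma~\ref{lem:align}, it decreases every task. By smoothness, it changes the gradients by no more than \eqref{eq:perturb} allows. The weights can therefore be carried along the entire run.

\begin{procedure}{Algorithm 3. Nash descent with tracked weights}
\begin{enumerate}[leftmargin=*]
\item Choose budgets as in Section~\ref{sec:weights}, $0<\theta\le1/2$, $0<\omega\le1/16$, and $\eps\ge0$. Put $\eta=\theta c/L$. Run Algorithm 2 at $x_0$. If it reports $\chi(x_0)\le\eps$, return $x_0$. Otherwise call its output $a^{(0)}$.
\item At $x_t$, form $w_t=a^{(t)}/\one^\top a^{(t)}$ and $d_t=G(x_t)w_t$. If $\norm{d_t}\le\eps$, return $x_t$.
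\item Set $x_{t+1}=x_t-\eta d_t$ and evaluate $G(x_{t+1})$. Obtain $a^{(t+1)}$ by moving $a^{(t)}$ from $Q(x_t)$ to $Q(x_{t+1})$ with Algorithm 1. Go to Step 2.
\end{enumerate}
\end{procedure}

Any returned point has $\chi\le\eps$. Throughout this section we assume $\eps_0=\max\{\eps,\chi(x_0)\}>0$.

\subsection{Adding the decreases over time and over tasks}
A task gains little only when its weight is large, and the weights sum to one. Using this fact across all tasks produces a harmonic mean of the gaps.

\begin{lemma}[Decrease for general budgets]\label{lem:outer}
Under Assumption~\ref{ass:smooth}, every call to Algorithm 1 in Algorithm 3 satisfies the hypotheses of Theorem~\ref{thm:track}. Each update decreases every $f_i$ by at least $\eta c\norm{d_t}^2/2$. If $T\ge1$ updates are performed, then
\begin{equation}\label{eq:sum}
 S:=\sum_{t<T}\norm{d_t}^2\le\frac2\eta\min\Bigl\{\frac\Delta c,\ \Bigl(\sum_i\frac{b_i}{B\Delta_i}\Bigr)^{-1}\Bigr\}.
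\end{equation}
\end{lemma}
\begin{proof}
\emph{One update.}
Each gradient changes by at most $L\eta\norm{d_t}=\theta c\norm{d_t}$. By Proposition~\ref{prop:start} and induction, Theorem~\ref{thm:track} applies to every call, and $a^{(t)}$ has defect at most $\omega$ for $Q(x_t)$. Let $\phi_{t,i}$ be the coefficient in \eqref{eq:align} at time $t$. Since $L\eta/2\le c/4\le\phi_{t,i}/4$, inequality~\eqref{eq:smooth} gives
\begin{equation}\label{eq:step}
 f_i(x_t)-f_i(x_{t+1})\ge\eta\bigl(\tfrac{15}{17}-\tfrac14\bigr)\phi_{t,i}\norm{d_t}^2
 \ge\tfrac12\eta\,\phi_{t,i}\norm{d_t}^2 .
\end{equation}
Using $\phi_{t,i}\ge c$ and summing over $t$ gives $S\le2\Delta/(\eta c)$.

\emph{Average the weights.}
Put $\gamma=\kappa/\nu$ and $\beta_i'=b_i/B$, so that $\phi_{t,i}=(1-\gamma)\beta_i'/w_{t,i}+\gamma$. Define $\bar w=S^{-1}\sum_{t<T}\norm{d_t}^2w_t\in\simplex$. Summing \eqref{eq:step} and using convexity of $y\mapsto1/y$ gives
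\[
 \Delta_i\ge\frac{\eta S}2\Bigl((1-\gamma)\frac{\beta_i'}{\bar w_i}+\gamma\Bigr).
\]
A second use of the same convexity yields
\[
 \frac{\eta S}2\cdot\frac{\beta_i'}{\Delta_i}
 \le\frac{\beta_i'}{(1-\gamma)\beta_i'/\bar w_i+\gamma}
 \le(1-\gamma)\bar w_i+\gamma\beta_i' .
\]
The right sides sum to one over $i$. This proves the other half of \eqref{eq:sum}.
\end{proof}

\subsection{A rate independent of the number of tasks}
For target shares $\beta$ and a tolerance $0<\delta<1$, choose
\begin{equation}\label{eq:params}
 \beta_i'=\Bigl(1-\frac\delta4\Bigr)\beta_i+\frac\delta{4m},\qquad
 b_i=\frac{\beta_i'}{\beta_{\min}'},\qquad
 \kappa=\frac{\delta B}{2-\delta},\qquad
 \theta=\frac12,\qquad \omega=\frac\delta{16}.
\end{equation}
The uniform part of $\beta'$ keeps the inner work bounded even when some target shares are very small.

\begin{theorem}[Monotone fair descent at the optimal rate]\label{thm:main}
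Suppose Assumption~\ref{ass:smooth} holds. Run Algorithm 3 with the parameters \eqref{eq:params}, and put $\sigma=\delta+\beta_{\min}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every $w_t$ is $\delta$-fair. Every update satisfies
\[
 f_i(x_{t+1})\le f_i(x_t)-\frac{\sigma^2}{16L}\norm{d_t}^2\qquad(i=1,\ldots,m).
\]
\item If $T\ge1$ updates are performed, then
\begin{equation}\label{eq:main}
 \min_{t<T}\chi(x_t)^2\le\frac1T\sum_{t<T}\norm{d_t}^2
 \le\frac{16L}T\min\Bigl\{\frac\Delta{\sigma^2},\frac{\Delta_H}\sigma\Bigr\}
 \le\frac{16L\Delta}{\delta^2T}.
\end{equation}
For $\eps>0$ the method stops within $16L\Delta/(\sigma^2\eps^2)$ updates. In an infinite run, $\chi(x_t)\to0$ and all accumulation points satisfy $\chi=0$.
\item Each update uses one gradient per task and $O(pm^2+m^3\log\log(16/\delta))$ operations. The start-up uses only the gradients at $x_0$ and costs as much arithmetic as $O(\sigma^{-1}\log(2+M/(\sigma\eps_0)))$ updates. The implied constants are absolute.
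\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Evaluate the constants.}
We have $B=1/\beta_{\min}'\le4m/\delta$, so $\kappa\le\delta B\le4m$. Also $\kappa/\nu=\delta/2$, and $\beta_{\min}'\ge\beta_{\min}$ because $\beta_{\min}\le1/m$. Hence
\[
 c=\frac\kappa\nu+\frac1\nu=\frac\delta2+\Bigl(1-\frac\delta2\Bigr)\beta_{\min}'\ge\frac\sigma2 .
\]

\emph{Fairness and decrease.}
Multiplying \eqref{eq:align} by $w_i/\norm d^2$ gives
\[
 \pi_i\ge\frac{1-\omega}{1+\omega}\cdot\frac{b_i}\nu
 \ge\Bigl(1-\frac\delta8\Bigr)\Bigl(1-\frac\delta2\Bigr)\Bigl(1-\frac\delta4\Bigr)\beta_i
 \ge(1-\delta)\beta_i .
\]
The coefficient of the decrease in Lemma~\ref{lem:outer} is $\eta c/2=c^2/(4L)\ge\sigma^2/(16L)$. This proves (a).

\emph{The rate.}
Since $b_i/B\ge\frac34\beta_i$, inequality~\eqref{eq:sum} gives $S\le(4L/c)\min\{\Delta/c,\frac43\Delta_H\}$. Together with $c\ge\sigma/2$ and $\chi(x_t)\le\norm{d_t}$, this proves \eqref{eq:main}. Every performed update has $\norm{d_t}>\eps$, which bounds their number. In an infinite run $\sum_t\norm{d_t}^2$ converges, and the last claim of (b) follows from continuity of $\chi$.

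\emph{The work.}
The Gram matrix and the direction cost $O(pm^2)$. As $K\le4m+1$, Theorem~\ref{thm:track}(b) bounds each call to Algorithm 1 by $O(m^3\log\log(16/\delta))$. Proposition~\ref{prop:start} counts the calls in the start-up.
\end{proof}

\subsection{Keeping the two-sided test with one Newton step}
Setting $\kappa=0$ gives directions of exactly the kind analyzed by \citet{zhao2026}. In this case the inner loop disappears.

\begin{theorem}[One linear system per update]\label{thm:one}
Suppose Assumption~\ref{ass:smooth} holds. Run Algorithm 3 with $b_i=\beta_i/\beta_{\min}$, $\kappa=0$, $\theta=1/12$, and $\omega=1/16$. Then $a^{(t+1)}$ is the result of one undamped Newton step for $\Psi_{Q(x_{t+1})}$ from $a^{(t)}$. Every $a^{(t)}$ passes the test \eqref{eq:test} with tolerance $1/16$. Each update decreases every task by at least $\beta_{\min}^2\norm{d_t}^2/(24L)$, and after $T\ge1$ updates,
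\begin{equation}\label{eq:one}
 \min_{t<T}\chi(x_t)^2\le\frac1T\sum_{t<T}\norm{d_t}^2\le\frac{24L\Delta_H}{\beta_{\min}T}.
\end{equation}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:track}(c) gives the single step, and Definition~\ref{def:defect} gives the test. Here $c=\beta_{\min}$ and $\eta=\beta_{\min}/(12L)$. Substitute these values in Lemma~\ref{lem:outer}.
\end{proof}

By \eqref{eq:gaps}, the bound \eqref{eq:one} for equal shares is never larger than \eqref{eq:zhao} by more than an absolute factor. It is smaller by a factor of order $m$ when the gaps are comparable.

\subsection{Approximate gradients}
Theorem~\ref{thm:track} does not depend on why the gradients changed, so it also covers estimation errors. For equal budgets, the bound in \citet[Theorem 6.3]{zhao2026} needs errors of order $\eps/m$ and assumes that the weight problems can be solved. Neither requirement appears below.

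\begin{corollary}[Errors of order $\delta\eps$]\label{cor:noise}
Let $\eps>0$. Run the method of Theorem~\ref{thm:main} with $\eta=c/(4L)$, using estimates that are within $\sigma\eps/16$ of each true gradient. Every update decreases every task, and the cost per update is unchanged. The method stops within $32L\Delta/(\sigma^2\eps^2)$ updates at a point with $\chi\le9\eps/8$.
\end{corollary}
\begin{proof}
Let $d_t$ be the mixture of the estimates. When an update is performed, $\norm{d_t}>\eps$, so all errors are at most $c\eps/8\le c\norm{d_t}/8$. Consecutive estimates differ by at most $(c/4+2c/8)\norm{d_t}$, which is \eqref{eq:perturb} with $\theta=1/2$. Lemma~\ref{lem:align} for the estimates and \eqref{eq:smooth} give
\[
 f_i(x_t)-f_i(x_{t+1})\ge\eta c\bigl(\tfrac{15}{17}-\tfrac18-\tfrac18\bigr)\norm{d_t}^2
 \ge\frac{\sigma^2\eps^2}{32L}.
\]
This bounds the number of updates. At termination a mixture of the estimates has length at most $\eps$. Since $\sigma<2$, the same mixture of the true gradients has length at most $9\eps/8$.
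\end{proof}

\section{What no step-size rule can improve}\label{sec:lower}

For one $L$-smooth objective with gap at most $\Delta$, any algorithm needs $\Omega(L\Delta/\eps^2)$ gradient queries in the worst case to reach gradient norm $\eps$, provided the dimension is large enough \citep{carmon2020}. Taking identical tasks shows that \eqref{eq:main} is optimal for fixed $\delta$. Could a line search improve the dependence on $\delta$ or $m$? We show that it cannot. We then count the sweeps of the original inner solver. The symbols introduced in the two proofs are local to them.

\subsection{A helix that forces short steps}
Call an update $x^+=x-\eta G(x)w$ \emph{$\sigma$-admissible} if $\eta>0$, $w\in\simplex$, $G(x)w\ne0$, the share $\pi_1$ is at most $\sigma$, and $f_1(x^+)\le f_1(x)$. The weights and the step size may be chosen with complete knowledge of the objectives.

\begin{theorem}[Lower bound for monotone descent]\label{thm:lower}
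There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$, $0<\sigma\le1/2$, $L>0$, $0<D\le D'$, and $0<\eps\le c_0\sqrt{LD}$. There are objectives on $\R^3$ satisfying Assumption~\ref{ass:smooth} and a point $x_0$, with $\Delta_1\le D$ and all $\Delta_i\le D'$, such that every sequence of $\sigma$-admissible updates has
\[
 \chi(x_t)>\eps\qquad\text{whenever}\qquad
 t\le\frac{c_0L}{\eps^2}\min\Bigl\{\frac D{\sigma^2},\frac{D'}\sigma\Bigr\}.
\]
\end{theorem}
\begin{proof}
\emph{Construct the objectives.}
Put $Z=D'/D$ and fix $0<\lambda\le10^{-4}$. Write a point as $(y_1,y_2,z)=(r\cos\vartheta,r\sin\vartheta,z)$, with orthonormal frame $\mathbf e_r,\mathbf e_\vartheta,\mathbf e_z$. Let $k(y_1,y_2)$ be a fixed smooth function with compact support that equals one for $r\le2$. Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=\min\{1,\max\{0,Z/\lambda+1-z\}\}$. Set
\[
 f_1=\frac{r^2}2,\qquad
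 f_2=\cdots=f_m=-\lambda\psi(z)-k(y_1,y_2)\Bigl(\frac{r^2}2+\lambda(y_1\cos z+y_2\sin z)\Bigr).
\]
Write $\varphi=z-\vartheta$, modulo $2\pi$, and start at $r=1$, $z=0$, $\varphi=1/2$. The term containing $k$ and its derivatives up to order two are bounded by an absolute constant, and $\lambda\psi\le Z+1$. So there is an absolute $C\ge1$ such that all gradients are $C$-Lipschitz, $\Delta_1\le C$, and all $\Delta_i\le CZ$.

\emph{A region without stationary points.}
Let
\[
 \Omega=\{1/2\le r\le1,\quad 1/4\le\varphi\le3/4,\quad z\le Z/\lambda\}.
\]
On $\Omega$ we have $\sin^2\varphi\ge1/17$, and
\[
 g_1=r\mathbf e_r,\qquad g_2=-(r+\lambda\cos\varphi)\mathbf e_r-\lambda u,\qquad
 u=\sin\varphi\,\mathbf e_\vartheta+(1-r\sin\varphi)\mathbf e_z .
\]
The two coordinates of $u$ lie in $[0,1]$ and have sum at least one, so $1/2\le\norm u^2\le2$. With $w'=1-w_1$, a mixture of the gradients has the form
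\[
 d=\varrho\,\mathbf e_r-w'\lambda u,\qquad \varrho=w_1r-w'(r+\lambda\cos\varphi).
\]
If $w'\ge1/4$, then $\norm d\ge\lambda/(4\sqrt2)$. Otherwise $\varrho\ge(1-\lambda)/4$. Thus $\chi>\lambda/6$ on $\Omega$.

\emph{A small share makes the direction almost tangent.}
Consider an admissible update from $\Omega$. We have $w'>0$, since otherwise $\pi_1=1$. The direction then has a nonzero angular component, so $f_1(x^+)\le f_1(x)$ forces $\varrho>0$. Consequently $w_1>w'$ and $\varrho^2\le w_1r\varrho$. The bound on the share gives
\[
 w_1r\varrho\le\sigma\norm d^2\le\tfrac12w_1r\varrho+2\sigma(w'\lambda)^2 .
\]
Hence $\xi:=\varrho/(w'\lambda)\le4\sigma\lambda w'/(w_1r)\le8\sigma\lambda$. With $\ell=\eta w'\lambda$, the update is $x^+=x+\ell(u-\xi\mathbf e_r)$.

\emph{Monotonicity makes the step short.}
The new radius satisfies $(r^+)^2=(r-\ell\xi)^2+\ell^2\sin^2\varphi$. Therefore $0\le r^2-(r^+)^2\le2\ell\xi-\ell^2/17$. It follows that
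\begin{equation}\label{eq:short}
 z^+-z\le\ell\le34\xi\le272\sigma\lambda\le\tfrac1{50},\qquad
 r^2-(r^+)^2\le17\xi^2\le1088\sigma^2\lambda^2 .
\end{equation}

\emph{The iterates stay near the helix.}
The angle $\vartheta$ increases by $\arctan(\ell\sin\varphi/(r-\ell\xi))$. The argument is at most $3\ell$, so this increment differs from $\ell\sin\varphi/r$ by at most $9\ell^3+5\ell^2\xi\le\ell/100$. Thus
\[
 \Bigl|\frac{\varphi^+-\varphi}\ell-\Bigl(1-\Bigl(r+\frac1r\Bigr)\sin\varphi\Bigr)\Bigr|\le\frac1{100},
 \qquad 2\le r+\frac1r\le\frac52 .
\]
If $\varphi\le1/3$, then $\varphi$ increases. If $\varphi\ge2/3$, then $\sin\varphi>0.6$ and $\varphi$ decreases. In all cases $|\varphi^+-\varphi|\le2\ell<1/12$. So $\varphi^+\in[1/4,3/4]$. By \eqref{eq:short} and induction, $x_t\in\Omega$ whenever
\[
 t\le\frac1{1500\lambda^2}\min\Bigl\{\frac1{\sigma^2},\frac Z\sigma\Bigr\}.
\]

\emph{Restore the units.}
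Replace $f_i(x)$ by $(D/C)f_i(\sqrt{L/D}\,x)$ and rescale the starting point. This preserves shares and admissibility. The new gradients are $L$-Lipschitz, the gaps obey the stated bounds, and $\chi$ is multiplied by $\sqrt{LD}/C$. Choose $\lambda=6C\eps/\sqrt{LD}$. The theorem follows with $c_0=1/(60000C^2)$.
\end{proof}

Label the tasks so that $\beta_1=\beta_{\min}$. A monotone update with $\delta$-fair weights is then $\sigma$-admissible for $\sigma=\delta+\beta_{\min}$. On the class of objectives in Theorem~\ref{thm:lower}, we have $\Delta\le D$ and $\Delta_H\le D'$. Both terms of \eqref{eq:main} are therefore sharp on this class, up to an absolute factor, whenever $\sigma\le1/2$.

By \eqref{eq:two-sided}, monotone updates that pass the test \eqref{eq:test} with equal budgets are $\sigma$-admissible for $\sigma=(1+\delta)/((1-\delta)m)$. For fixed $\delta$ and large $m$, they need $\Omega(m^2L\Delta/\eps^2)$ steps in the worst case. The factor $m^2$ in \eqref{eq:zhao} thus cannot be removed while both monotonicity and that test are retained.

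\subsection{Coordinate sweeps over an entire run}
The solver of \citet{zhao2026} visits the coordinates cyclically and replaces $a_i$ by the positive root of $a_i(Qa)_i=b_i$. It starts from the previous weights or from $a_i=\sqrt{b_i/Q_{ii}}$, and it stops when \eqref{eq:test} holds. For $b_1=b_2=1$ and $L=1$, the outer step size is $\eta=(1-\delta)/(2(1+\delta))\le1/2$.

\begin{proposition}[A quartic number of sweeps]\label{prop:sweeps}
Let $0<\delta<1$, $R=48/\sqrt{1-\delta}$, and $0<\eps\le1/(4R)$. There are two objectives on $\R^2$, with $L=1$ and gaps at most $3$, on which this method performs at least $10^{-7}(1-\delta)^2\eps^{-4}$ sweeps before it reaches $\chi\le\eps$.
\end{proposition}
\begin{proof}
\emph{Make the angle between the gradients oscillate.}
Let $U$ be the triangular wave with slopes $\pm1$, minimum $2\eps$, and maximum $U(0)=R\eps$. Put $Y=1/(R\eps)$ and $u(y)=\min\{U(y),\max\{0,Y+1-y\}\}$. Define $\psi(0)=0$ and $\psi'(z)=\min\{1,\max\{0,2-|z|\}\}$. Start at the origin with
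\[
 f_1(z,y)=\psi(z)-\int_0^yu,\qquad f_2(z,y)=-\psi(z)-\int_0^yu .
\]
The gradients are $1$-Lipschitz, and the gaps are at most $3/2+R\eps(Y+1)\le3$.

For $|z|\le1$ and $y\le Y$, the gradients are $(\pm1,-u)$ and $\chi=u=U\ge2\eps$. The test gives $g_i^\top d>0$, that is, $|w_1-w_2|<u^2$. An update raises $y$ by $\eta u$ and changes $z$ by at most $\eta u^2$. Hence $|z_t|\le R\eps y_t\le1$ as long as $y_t\le Y$. The run therefore crosses $[0,Y]$ before it reaches $\chi\le\eps$.

\emph{The accepted weights must oscillate as well.}
Put $s=a_1+a_2$ and $N=\max_ia_i^2$. The test gives $2(1-\delta)\le\norm{Ga}^2\le4$, while $s^2u^2\le\norm{Ga}^2\le2s^2u^2$. Thus
\[
 \frac{1-\delta}{4u^2}\le N\le\frac4{u^2}.
\]
For $y\in[0,Y]$, consider the last iterate with $y_t\le y$. It has $y-y_t\le u(y_t)/2$, so $\frac23u(y)\le u(y_t)\le2u(y)$. If $y$ is a peak of $U$, the weights at this iterate have $N\le(1-\delta)/(256\eps^2)$. If $y$ is a trough, they have $N\ge(1-\delta)/(64\eps^2)$.

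\emph{A sweep raises the weights slowly.}
After an update of the first coordinate, $(1+u^2)a_1^2=1+(1-u^2)a_1a_2$. This implies $a_1^2\le1+(a_1^2+a_2^2)/2$, or $a_1^2\le a_2^2+2$. The second coordinate is symmetric, so a sweep raises $N$ by at most four. A restart from the diagonal solution has $N\le1$, which is below the bound at a peak. Each passage from a peak to the next trough therefore takes at least $3(1-\delta)/(1024\eps^2)$ sweeps. There are at least $\lfloor Y/(2R\eps)\rfloor\ge1/(4R^2\eps^2)$ disjoint passages. Multiplying the two bounds proves the claim.
\end{proof}

On the same objectives, Theorem~\ref{thm:one} and Proposition~\ref{prop:start} use $O(\eps^{-2})$ operations in total. The example also shows that the constants assumed in the conditional work bound of \citet[Corollary 7.1]{zhao2026} cannot be bounded in terms of $m$, $L$, $\delta$, and the gaps. It concerns the solver as stated there and does not cover variants that rescale the weights between sweeps, such as that of \citet{choi2022}.

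\section{Conclusion}\label{sec:conclusion}

For monotone descent with equal target shares and $\delta+1/m\le1/2$, the worst-case number of $\delta$-fair updates has order $L\Delta/((\delta+1/m)^2\eps^2)$. Exact shares cost a factor $m^2$, and any fixed tolerance removes it. The weights need not become more expensive near stationarity. For fixed $\delta$ and $p\ge m$, updating them costs no more, up to a constant, than forming the Gram matrix directly.

The analysis assumes exact arithmetic and a known bound $L$. For $\kappa>0$, the direction is no longer exactly invariant under rescaling individual tasks, although Lemma~\ref{lem:nash} keeps it close to the invariant Nash direction. We do not know whether the rate of Theorem~\ref{thm:main} can be attained with a bounded number of Newton steps per update in place of $O(\sqrt m)$.

\section{Disclosure}
An AI system produced the results and wrote this manuscript. The proofs have not been checked by a human referee or a proof assistant.

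\begin{thebibliography}{99}
\small

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem[Chayti et~al.(2026)]{chayti2026}
E.~M. Chayti, A.~Mirrokni, and M.~Jaggi.
Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates.
arXiv:2610.13773, 2026.

\bibitem[Choi and Chen(2022)]{choi2022}
J.~Choi and R.~Chen.
Improved iterative methods for solving risk parity portfolio.
arXiv:2203.00148, 2022.

\bibitem[D\'esid\'eri(2012)]{desideri2012}
J.-A. D\'esid\'eri.
Multiple-gradient descent algorithm (MGDA) for multiobjective optimization.
\emph{Comptes Rendus Math\'ematique}, 350:313--318, 2012.

\bibitem[Dvurechensky and Nesterov(2024)]{dvurechensky2024}
P.~Dvurechensky and Y.~Nesterov.
Improved global performance guarantees of second-order methods in convex minimization.
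arXiv:2408.11022, 2024.

\bibitem[Fliege and Svaiter(2000)]{fliege2000}
J.~Fliege and B.~F. Svaiter.
Steepest descent methods for multicriteria optimization.
\emph{Mathematical Methods of Operations Research}, 51:479--494, 2000.

\bibitem[Fliege et~al.(2019)]{fliege2019}
J.~Fliege, A.~I.~F. Vaz, and L.~N. Vicente.
Complexity of gradient descent for multiobjective optimization.
\emph{Optimization Methods and Software}, 34:949--959, 2019.

\bibitem[Hu et~al.(2026)]{hu2026}
Z.~Hu, K.~Ho, and Y.~Yu.
A unified framework for gradient aggregation in multi-objective optimization.
arXiv:2605.30452, 2026.

\bibitem[Karmarkar(1984)]{karmarkar1984}
N.~Karmarkar.
A new polynomial-time algorithm for linear programming.
\emph{Combinatorica}, 4:373--395, 1984.

\bibitem[Khachiyan and Kalantari(1992)]{khachiyan1992}
L.~Khachiyan and B.~Kalantari.
Diagonal matrix scaling and linear programming.
\emph{SIAM Journal on Optimization}, 2:668--672, 1992.

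\bibitem[Liu et~al.(2021)]{liu2021}
B.~Liu, X.~Liu, X.~Jin, P.~Stone, and Q.~Liu.
Conflict-averse gradient descent for multi-task learning.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Navon et~al.(2022)]{navon2022}
A.~Navon, A.~Shamsian, I.~Achituve, H.~Maron, K.~Kawaguchi, G.~Chechik, and E.~Fetaya.
Multi-task learning as a bargaining game.
In \emph{International Conference on Machine Learning}, 2022.

\bibitem[Roos and Vial(1992)]{roos1992}
C.~Roos and J.-Ph. Vial.
A polynomial method of approximate centers for linear programming.
\emph{Mathematical Programming}, 54:295--305, 1992.

\bibitem[Spinu(2013)]{spinu2013}
F.~Spinu.
An algorithm for computing risk parity weights.
SSRN working paper, 2013.

\bibitem[Y{\i}ld{\i}r{\i}m and Wright(2002)]{yildirim2002}
E.~A. Y{\i}ld{\i}r{\i}m and S.~J. Wright.
Warm-start strategies in interior-point methods for linear programming.
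\emph{SIAM Journal on Optimization}, 12:782--810, 2002.

\bibitem[Zhang et~al.(2025)]{zhang2025}
Q.~Zhang, P.~Xiao, S.~Zou, and K.~Ji.
MGDA converges under generalized smoothness, provably.
In \emph{International Conference on Learning Representations}, 2025. arXiv:2405.19440.

\bibitem[Zhao(2026)]{zhao2026}
J.~Zhao.
Nash gradient aggregation as risk budgeting.
arXiv:2611.35897, 2026.

\end{thebibliography}

\end{document}
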